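\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\allowdisplaybreaks

\begin{document}

\title{The price of hybrid model checking for the functional linear model: a square-root law for every convex class of departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid model check combines a chi-squared moment test with a switch that detects other departures and rarely fires under the null. We determine what this costs. A test that comes within $\eps$ of the size and local power of the moment test must contain a switch of level $O(\sqrt\eps)$. Repeating an omnibus test gives such a switch with $\log(1/\eps)$ times as many observations. We prove that a factor $\sqrt{\log(1/\eps)}$ suffices for every symmetric convex class of departures, up to constants and an unavoidable parametric term. This factor was known for particular classes with explicit optimal statistics. Our construction takes an arbitrary test as a black box, converts it into a predictor, boosts the predictor, and uses the result as the weight of a moment statistic. The switch has a finite-sample level guarantee and an explicit threshold, and the unknown slope costs only constants. The square root cannot be improved, and it fails without convexity. As a consequence, adaptation to $J$ convex classes costs at most a factor $\sqrt{\log J}$. We treat bounded heteroscedastic responses with a known predictor law, and Gaussian errors of known variance with arbitrary curves.
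\end{abstract}

\section{Introduction}

The functional linear model (FLM) links a scalar response $Y$ to a random curve $X\in L^2[0,1]$ through
\begin{equation}\label{flm}
Y=c+\la X,\beta\ra+\eta,\qquad E(\eta\mid X)=0,
\end{equation}
where $\la X,\beta\ra=\int_0^1X(t)\beta(t)\,dt$. Inference on the slope \cite{hilgert,shang} presupposes this form, and several tests have been designed to check it \cite{garcia,cuesta}. Such tests face a familiar conflict. A moment test correlates the residuals with one weight function. It has a chi-squared null distribution and is efficient in one direction, but it is blind to the orthogonal directions. An omnibus test covers many directions and cannot be efficient in all of them \cite{janssen}.

Shi, Liu, Sun, Li and Kong \cite{shi}, following \cite{li}, resolve the conflict with a switch. Their test uses a moment statistic unless an estimated dimension is positive, in which case it uses a smoothing statistic. The switch stays off under the null with probability tending to one, so the chi-squared limit survives. The power enhancement principle of \cite{fan} rests on the same device. Two questions remain. How much sensitivity does the switch lose by having to stay off, and how should it be built? In \cite{shi} it is governed by two ridges, whose data-driven choice is left without theory. In \cite{kock} every test in sufficiently high dimension is shown to have a removable blind spot, and the authors ask how small blind spots can be made.

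There is a crude general answer. If an omnibus test needs $m$ observations, a majority vote over blocks gives a switch of level $\eps$ with $O(m\log(1/\eps))$ observations. For special classes the factor is only $\sqrt{\log(1/\eps)}$. This is known for ellipsoids and related bodies in Gaussian noise \cite{ingster,baraud,ermakov} and for discrete distributions \cite{dgpp,dgkpp}. It also underlies the $\sqrt{\log\log n}$ cost of adaptation in \cite{spokoiny}. These results come from tail bounds for explicit statistics. A functional predictor has no canonical smoothness class, and for a general class an optimal statistic is not available. We show that the square root is a consequence of convexity alone. To our knowledge this was not known even in the Gaussian sequence model.

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$. Let $\cL$ be the closure in this space of the functions $c+\la\cdot,\beta\ra$, and decompose
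$$
E(Y\mid X)=a(X)+\ell(X),\qquad a\in\cL,\quad \ell\perp\cL .
$$
Given a class $K$ of departures, we test
$$
H_0:\ \ell=0\qquad\text{against}\qquad H_1(\rho):\ \ell\in K,\ \|\ell\|\ge\rho .
$$
The null contains every model \eqref{flm}. Put $L=\log(1/\eps)$. The contributions are as follows.
\begin{enumerate}
\item For every symmetric convex $K$, we turn any test that uses $m$ observations and detects departures of size $r$ into a switch of level $\eps$. It uses $n\asymp m\sqrt L$ observations and detects departures of size $O(r+\sqrt{L/n})$.
\item Every test within $\eps$ of the moment test contains a switch. This identifies, up to constants, the best separation radius of such tests for each $K$ orthogonal to the weight.
\item Both terms in the bound are attained. For symmetric star-shaped classes the full factor $L$ can be necessary.
\item One test adapts to $J$ arbitrary symmetric convex classes at the cost of a factor $\sqrt{\log(J/\eps)}$.
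\end{enumerate}

Several ingredients have antecedents. Turning a test into a predictor goes back to Yao \cite{yao}, and a logarithmic-loss version appears in \cite{vz}. Vadhan \cite{vadhan} and Kothari and Livni \cite{kl} derive learning algorithms from tests, the latter through boosting with relabelled data \cite{kk,feldman}. Our argument is closest to \cite{kl}. It needs a lossless form of that conversion, in which each batch of $m$ observations reduces the \emph{squared} error by order $1/m$, and we obtain this from a betting martingale \cite{shafer}. The pinning lemma of \cite{montanari} suggested that a square root should appear. Moment tests with a learned weight are studied in \cite{lundborg}.

Section \ref{method} constructs the test. Section \ref{theory} states its properties and the lower bounds, and Section \ref{disc} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{method}

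Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $|Y|\le1$ and $P_X$ known. The class $K\subset\cL^\perp$ is closed, convex and symmetric, and its members are bounded by one. We take $n=4N$ and split the sample into blocks $I_1,\dots,I_4$ of size $N$. The hybrid statistic is
\begin{equation}\label{hybrid}
T_n=V_0^2+nS_n .
\end{equation}
Here $V_0$ is a moment statistic computed from all the data, and $S_n\in\{0,1\}$ is the switch. For a bounded weight $w\perp\cL$ one may take $V_0=\sum_iY_iw(X_i)/\{\sum_iY_i^2w(X_i)^2\}^{1/2}$, or a version based on residuals. We reject when $T_n$ exceeds the upper $\alpha$ quantile of $\chi^2_1$. The switch is randomized, and it is built in three steps.

\subsection{Base test}

For $|f|\le1$, let $Q_f$ be the law of $(X,W)$ with $X\sim P_X$, $W\in\{-1,1\}$ and $E(W\mid X)=f(X)$. An \emph{$(m,r,\lambda)$-test} for $K$ is a $[0,1]$-valued function $\phi$ of $m$ such observations with
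$$
Q_0^m\phi\le e^{-\lambda},\qquad Q_f^m\phi\ge3/4\quad\text{for all }f\in K\text{ with }\|f\|\ge r .
$$
Let $r_m(K,\delta)$ be the infimum of the $r>0$ for which an $(m,r,\log(1/\delta))$-test exists. Write $r_m(K)=r_m(K,1/4)$.

The radius $r_m(K)$ is our benchmark. It refers to an easier problem than ours, with no slope, one error law and a constant level. Any model check for $H_0$ against $H_1(r)$ with level $1/4$ and power $3/4$ restricts to an $(m,r,\log4)$-test.

Fix an $(m,r,\lambda)$-test $\phi$ with $\lambda\ge\log4$, and put $\cE=(1+e^\lambda\phi)/2$. For observations $o_1,\dots,o_m$, let $M_j(o_1,\dots,o_j)$ be the integral of $\cE$ over its last $m-j$ arguments under $Q_0$. Define
\begin{equation}\label{learner}
g_j(x)=\frac{M_j(o_{<j},(x,1))-M_j(o_{<j},(x,-1))}{M_j(o_{<j},(x,1))+M_j(o_{<j},(x,-1))},
\qquad \hat g=\frac1{3m}\sum_{j=1}^mg_j .
\end{equation}
Thus $g_j$ predicts the $j$th label by asking which sign would push $\phi$ towards rejection.

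\subsection{Slope removal}

An arbitrary base test need not tolerate the error of a fitted slope, so ordinary residuals cannot be passed to it. We add correlated noise that cancels this error in distribution.

Let $Z_1,Z_2,\dots$ be an orthonormal basis of $\cL$. Put $p=\lceil n^{2/7}\rceil$ and $Z=(Z_1,\dots,Z_p)^T$, using the whole basis if it is shorter. With $\Phi$ the standard normal distribution function, define
$$
H(x)=2\Phi(x/2)-1,\qquad \theta=\frac{H(1)}{H'(1)}=1.087\ldots,\qquad c_0=\frac{H(1)}4=0.0957\ldots
$$
\begin{enumerate}
\item From $I_1$ compute $\tilde a=\{N^{-1}\sum_{I_1}Y_iZ(X_i)\}^TZ$. Let $\bar a$ be $\tilde a$ clipped to $[-3,3]$.
\item For $i\in I_2\cup I_3$ draw independent signs $W_i$ with conditional means $\{Y_i-\bar a(X_i)\}/4$. Put $\hat b=N^{-1}\sum_{I_2}W_iZ(X_i)$.
\item Let $\bZ$ be the matrix with rows $Z(X_i)^T$, $i\in I_3$. If $\|\bZ\|_{\rm op}^2\le2N$, draw $\xi\sim \mathcal N(0,4I-\theta^2\bZ\bZ^T/N)$. Otherwise put $\xi=0$. Set
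$$
W_i^*=\operatorname{sign}\{W_i-\theta\,\hat b^TZ(X_i)+\xi_i\},\qquad i\in I_3 .
$$
\end{enumerate}

\subsection{Learned weights and the switch}

Choose an integer $t$ with $tm\le N$ and take $t$ disjoint batches of size $m$ from $I_3$. Start with $u_0=0$. In round $s=1,\dots,t$, relabel the $s$th batch: independently for each $i$, keep $W_i^*$ with probability $1/2$, and otherwise draw a sign with mean $-u_{s-1}(X_i)$. Compute $\hat g_s$ from the relabelled batch by \eqref{learner}, and update
\begin{equation}\label{update}
u_s=\Pi_K(u_{s-1}+2\hat g_s),
\end{equation}
where $\Pi_K$ is the metric projection onto $K$. Finally set
$$
V_1=\max_{1\le s\le t}\Big\{\sum_{i\in I_4}Y_iu_s(X_i)-N\|u_s\|^2\Big\},\qquad S_n=I\{V_1>\log(t/\eps)\}.
$$

\begin{remark}
The square root has a simple source. Each round reduces the squared error of the weight by order $1/m$, so $t$ rounds reduce it by order $t/m$. On $tm$ fresh observations this yields a log-likelihood ratio of order $t^2$. A majority vote over the same batches yields only order $t$.
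\end{remark}

\begin{remark}
The switch of \cite{shi} is based on the moments $E\{\ell(X)X\}$ and $E\{\ell(X)X\otimes X\}$. Both vanish when $P_X$ is symmetric and $\ell$ is odd. A switch for a general class therefore has to use more than these moments.
\end{remark}

\section{Asymptotic Properties}\label{theory}

We collect the assumptions.

\textbf{A1:} $|Y|\le1$, $E\int X^2<\infty$, and $P_X$ is known.

\textbf{A2:} $K$ is a nonempty closed convex subset of $\cL^\perp$, $K=-K$, and $|f|\le1$ for all $f\in K$.

\textbf{A3:} $Ea(X)^4\le A\|a\|^4$ for every $a\in\cL$.

\textbf{A4:} Under $H_1(\rho)$, the linear part satisfies $\sum_\nu\nu^4(a,Z_\nu)^2\le A$.

The error may depend on $X$ in any way. A3 is the usual moment condition on the scores. In the eigen-system of \cite{shang,shi}, A4 holds for a Sobolev ball of slopes when their exponent $k$ is at least $2$. A3 and A4 are used only for power. No constant below depends on $K$ or on the base test.

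\subsection{The switch}

The first lemma shows that the slope has been removed.

\begin{lemma}\label{slope}
Under A1--A4, if $\ell\in K$, the law of $(X_i,W_i^*)_{i\in I_3}$ is within total variation distance $Cn^{-1/14}$ of $Q_{c_0\ell}^N$, where $C$ depends only on $A$.
\end{lemma}

Let $\Delta(f,g)=\|f\|^2-\|f-g\|^2$ be the reduction in squared error achieved by predicting $f$ with $g$. The second lemma says that $\hat g$ predicts well whenever $\phi$ rejects.

\begin{lemma}\label{weak}
For every $f$ with $|f|\le1$,
$$
Q_f^m\big[\cE^{1/3}\exp\{-m\Delta(f,\hat g)/2\}\big]\le1 .
$$
If $f\in K$ and $\|f\|\ge r$, then $Q_f^m\log\cE\ge\lambda/3$.
\end{lemma}

These lead to the main result.

\begin{theorem}\label{switch}
Assume A1--A4. Let $\log4\le\lambda\le L=\log(1/\eps)$, and let $\phi$ be an $(m,r,\lambda)$-test for $K$. Suppose that
$$
t\ge2\sqrt{L/\lambda},\qquad n\ge4tm .
$$
\begin{itemize}
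\item[(1)] Under every law in $H_0$, $P(S_n=1)\le\eps$.
\item[(2)] Under every law in $H_1(\rho)$ with $\rho=\max\{42r,\ 16\sqrt{\log(t/\eps)/n}\}$,
$$
P(S_n=0)\le2e^{-t/41}+\eps+Cn^{-1/14},
$$
where $C$ depends only on $A$.
\end{itemize}
\end{theorem}

By (1), $T_n=V_0^2$ with null probability at least $1-\eps$. Hence $T_n$ inherits the $\chi_1^2$ limit of $V_0^2$ whenever $\eps\to0$. Also $T_n\ge V_0^2$, so no power of the moment test is lost. If $\lambda$ is fixed, $\eps\to0$ and $t\asymp\sqrt L$, the power in (2) tends to one.

\subsection{The price of a hybrid test}

We now compare \eqref{hybrid} with all other tests. Fix $\alpha\in(0,0.1]$, $\tau>0$, and a bounded weight $w\perp\cL$ with $\|w\|=1$. Let $z=\Phi^{-1}(1-\alpha/2)$ and $\pi_\tau=\Phi(\tau-z)+\Phi(-\tau-z)$. This is the limiting power of the moment test against $Q_{\pm\tau w/\sqrt n}$.

Call a test \emph{$\eps$-efficient} if it has two properties. Its rejection probability is at most $\alpha+\eps$ throughout $H_0$. Its average power against the two laws $Q^n_{\pm\tau w/\sqrt n}$ is at least $\pi_\tau-\eps$. Let $\rho_n(K,\eps)$ be the infimum of the $\rho$ for which some $\eps$-efficient test has power at least $0.9$ throughout $H_1(\rho)$.

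\begin{theorem}\label{price}
Assume A1--A4. There are positive constants $C,C_1,\eps_0$, depending only on $A,\alpha,\tau,\|w\|_\infty$, such that the following hold for $Cn^{-1/2}\le\eps\le\eps_0$.
\begin{itemize}
\item[(1)] For every $K$,
\begin{equation}\label{law}
\rho_n(K,\eps)\le C\Big\{r_{\lfloor n/(C\sqrt L)\rfloor}(K)+\sqrt{L/n}\Big\}.
\end{equation}
\item[(2)] For every $K$ orthogonal to $w$,
$$
r_n(K,C_1\sqrt\eps)\le\rho_n(K,\eps)\le C\,r_{\lfloor n/C\rfloor}(K,C_1\sqrt\eps).
$$
\end{itemize}
Both upper bounds are attained by tests of the form \eqref{hybrid}.
\end{theorem}

Part (2) shows that the hybrid form is optimal, up to constants in the radius and the sample size. Part (1) bounds its cost. For instance, if $r_m(K)\lesssim m^{-\gamma}$ with $0<\gamma\le1/2$, then
$$
\rho_n(K,\eps)\lesssim(\sqrt L/n)^{\gamma}+\sqrt{L/n},
$$
whatever the geometry of $K$. The restriction $\eps\gtrsim n^{-1/2}$ reflects the accuracy of the normal approximation to $V_0$. It is absent from Theorem \ref{switch}.

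\begin{corollary}\label{adapt}
In the setting of Theorem \ref{price}, let $K_1,\dots,K_J$ satisfy A2. Put $L_J=\log(J/\eps)$ and suppose $n\ge C\sqrt{L_J}$. There is a single $\eps$-efficient test that, for every $j$, has power at least $0.9$ against all $\ell\in K_j$ with
$$
\|\ell\|\ge C\Big\{r_{\lfloor n/(C\sqrt{L_J})\rfloor}(K_j)+\sqrt{L_J/n}\Big\}.
$$
\end{corollary}

The classes may differ in smoothness, in the number of indices, or in the indices themselves. With $J\asymp\log n$ and $\eps\asymp1/J$, the sample size is discounted by $\sqrt{\log\log n}$. This is the factor found for Besov scales in \cite{spokoiny}. For such $\eps$, preserving the moment test costs no more in order than the bound for adaptation alone.

To show sharpness we need a supply of departures.

\textbf{A5:} There is a statistic $U=U(X)$, uniform on $[0,1]$, such that $\{E(a(X)\mid U):a\in\cL\}$ is finite-dimensional.

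This holds if some $\la X,\vartheta\ra$ has a continuous law and either $P_X$ is symmetric or $E(X\mid\la X,\vartheta\ra)$ is affine in $\la X,\vartheta\ra$.

\begin{theorem}\label{sharp}
Assume A1 and A3--A5, and let $\eps$ be in the range of Theorem \ref{price}.
\begin{itemize}
\item[(1)] For each $d\ge1$ there is a class $K^{(d)}$ satisfying A2 such that $r_m(K^{(d)})\lesssim d^{1/4}m^{-1/2}$ for all $m$, and
$$
\rho_n(K^{(d)},\eps)\asymp\min\Big\{1,\ \sqrt{(\sqrt{dL}+L)/n}\Big\}.
$$
\item[(2)] For $\log4\le\lambda\le n$ there is a star-shaped class $K\perp w$, satisfying A2 except for convexity, such that $r_m(K)\lesssim\sqrt{n/(m\lambda)}$ for all $m$, and $r_n(K,e^{-\lambda})\ge1/3$.
\end{itemize}
The implied constants do not depend on $d,m,n,\eps,\lambda$.
\end{theorem}

By (1), neither term of \eqref{law} can be reduced. In particular, a test that matches the moment test asymptotically cannot always retain the benchmark rate. By (2), without convexity the factor $\lambda$ of the majority vote can be necessary.

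\subsection{Gaussian errors and arbitrary curves}

With Gaussian errors the law of $X$ is not needed. Condition on the curves, and suppose that the response vector is
$$
\bY\sim\mathcal N(\mathbf a+\boldsymbol\ell,\sigma^2I_n),\qquad \mathbf a\in\cS,\quad\boldsymbol\ell\in\cS^\perp .
$$
Here $\sigma$ is known and $\cS$ is a given subspace of $\mathbb R^n$, such as the span of the fitted basis scores. Write $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{gauss}
Let $K\subset\cS^\perp$ be nonempty, closed, convex and symmetric. Let $\log4\le\lambda\le L$, and let $t\ge16\sqrt{L/\lambda}$ be an integer. Suppose that some test based on an observation $\mathcal N(f,\frac t2\sigma^2I)$ in $\cS^\perp$ has level $e^{-\lambda}$ at $f=0$, and power at least $3/4$ for all $f\in K$ with $|f|\ge r$. Then there is a switch based on $\bY$ with level $\eps$ at $\boldsymbol\ell=0$, and with type II error at most $2e^{-t/41}+\eps$ for all $\boldsymbol\ell\in K$ with
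$$
|\boldsymbol\ell|\ge\max\{4r,\ 5\sigma\sqrt{\log(t/\eps)}\}.
$$
\end{theorem}

Thus lowering the level from a constant to $\eps$ costs a factor $\sqrt L$ in the noise variance. Taking $\cS=\{0\}$ gives the Gaussian sequence model. If the linear part lies only within distance $\sigma$ of $\cS$, the Cauchy--Schwarz inequality shows that each error bound $x$ is replaced by $\sqrt{ex}$.

\section{Discussion}\label{disc}

Making a chi-squared moment test omnibus has a cost, and for convex classes that cost obeys one law. A moment statistic with a learned weight achieves it, starting from any available omnibus test.

The results have three limitations. First, Theorems \ref{switch} and \ref{price} use bounded responses and a known predictor law, while Theorem \ref{gauss} uses Gaussian errors of known variance. We have not proved the square-root law when the predictor law and the error law are both unknown. The main obstacle is the projection in \eqref{update}. Second, the construction requires that projection and conditional expectations of the base test. We do not analyze their computational cost, the constants are not optimized, and we report no simulations. Third, we replace the ridge rule of \cite{shi} by a different switch. The lower bound in Theorem \ref{price} applies to any $\eps$-efficient test built from their rule, but we give no upper bound for it.

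\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{slope}}

Let $\Pi_p$ be the projection onto the span of $Z_1,\dots,Z_p$, and put $a'=a-\tilde a$. By A4, $\|(I-\Pi_p)a\|\le\sqrt A\,p^{-2}$. Since $|Y|\le1$ and $\ell\perp\cL$,
\begin{equation}\label{pilot}
E\|a'\|^2\le p/N+Ap^{-4}\le Cp/N .
\end{equation}
By A3, $E|Z|^4\le Ap^2$. We now condition on $I_1$.

\emph{Step 1: the labels $W_i$.} We have $|a|\le2$, because $|a+\ell|\le1$ and $|\ell|\le1$. Hence $|a-\bar a|\le|a'|$. The clipping error $e=\tilde a-\bar a$ vanishes unless $|a'|>1$, and $|e|\le|a'|$. Therefore $|e|\le a'^2$. The conditional mean of $W$ given $X$ is
$$
\mu=(\ell+a-\bar a)/4=(\ell+a'+e)/4 .
$$
Put $b=E(WZ)$ and $a''=b^TZ=\Pi_p\mu$. Using $\ell\perp\cL$ and A3,
\begin{equation}\label{mu}
|b|=\|a''\|\le\|a'\|,\qquad\|\mu-a''-\ell/4\|\le\sqrt A\,(p^{-2}+\|a'\|^2).
\end{equation}

\emph{Step 2: cancellation of $\hat b-b$.} The expected squared Frobenius norm of $\bZ^T\bZ/N-I$ is at most $Ap^2/N$. Thus $\|\bZ\|_{\rm op}^2\le2N$ outside an event of probability $Ap^2/N$.

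Condition also on $(X_i,W_i)_{i\in I_3}$, with $\|\bZ\|_{\rm op}^2\le2N$. Since $2\theta^2<3$, we have $\operatorname{Cov}(\xi)\succeq I$. For a Borel set $B\subset\mathbb R^N$ let
$$
F(v)=P\{(W_i)_{i\in I_3}-\theta\bZ b-\theta\bZ v+\xi\in B\}.
$$
Convolution with a standard Gaussian density bounds the $j$th derivative of $F$ in direction $y$ by $C|\bZ y|^j\le C(\sqrt N|y|)^j$, for $j\le3$ and uniformly in $B$.

The vector $\hat b-b$ is a sum of $N$ independent centered terms $\{W_iZ(X_i)-b\}/N$. Each has covariance $(I-bb^T)/N^2$, because $W_i^2=1$. Replace these terms one at a time by $\mathcal N(0,I/N^2)$ vectors. By Taylor's formula, each replacement changes the expectation of $F$ by at most $C(|b|^2/N+p^{3/2}N^{-3/2})$.

After all replacements, $-\theta\bZ(\hat b-b)+\xi$ has become exactly $\mathcal N(0,4I)$. Consequently, given $I_1$, the law of $(X_i,W_i^*)_{i\in I_3}$ is within total variation distance
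\begin{equation}\label{lind}
C\big(p^2/N+\|a'\|^2+p^{3/2}N^{-1/2}\big)
\end{equation}
of the law of $N$ independent copies of $(X,W^\circ)$. Here $W^\circ=\operatorname{sign}\{W-\theta a''(X)+2G\}$, and $G$ is an independent standard normal variable.

\emph{Step 3: the mean of $W^\circ$.} The function $H$ is odd, has bounded second derivative, and satisfies $\theta H'(1)=H(1)$. Therefore
\begin{align*}
\mu^\circ:=E(W^\circ\mid X)&=\frac{1+\mu}2H(1-\theta a'')-\frac{1-\mu}2H(1+\theta a'')\\
&=H(1)(\mu-a'')+O(a''^2).
\end{align*}
By \eqref{mu} and A3, $\|\mu^\circ-c_0\ell\|\le C(p^{-2}+\|a'\|^2)$. Since $|c_0\ell|\le0.1$, the chi-squared divergence of $Q_{\mu^\circ}$ from $Q_{c_0\ell}$ is at most $2\|\mu^\circ-c_0\ell\|^2$. By Pinsker's inequality, their $N$-fold products are within distance $C\sqrt N(p^{-2}+\|a'\|^2)$.

Add this to \eqref{lind} and average over $I_1$ using \eqref{pilot}. With $p=\lceil n^{2/7}\rceil$, the total is $O(n^{-1/14})$.\qed

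\subsection{Proof of Lemma \ref{weak}}

Write $o_j=(X_j,W_j)$, and let
$$
v_j(x)=\frac{M_j(o_{<j},(x,1))+M_j(o_{<j},(x,-1))}{2M_{j-1}(o_{<j})} .
$$
The functions $v_j$ and $g_j$ depend only on $o_{<j}$, with $\int v_j\,dP_X=1$ and $|g_j|\le1$. Telescoping gives
$$
\cE=M_0\prod_{j=1}^mv_j(X_j)\prod_{j=1}^m\{1+g_j(X_j)W_j\},\qquad M_0\le1 .
$$
Under $Q_f^m$ the first product has mean one. For $|x|\le1$,
$$
1+\frac x2-\sqrt{1+x}=\frac{x^2}{2(1+\sqrt{1+x})^2}\ge\frac{x^2}{12}.
$$
Put $\gamma_j=(f,g_j)/2-\|g_j\|^2/12$ and $\Gamma=\sum_j\gamma_j$. The last inequality gives
$$
E\big[\{1+g_j(X_j)W_j\}^{1/2}\mid o_{<j}\big]\le1+\gamma_j\le e^{\gamma_j}.
$$
Hence $e^{-\Gamma}\prod_j\{1+g_j(X_j)W_j\}^{1/2}$ has mean at most one. H\"older's inequality with exponents $3$ and $3/2$ yields $Q_f^m[\cE^{1/3}e^{-2\Gamma/3}]\le1$.

Now $\Delta(f,g_j/3)=4\gamma_j/3$, and $\Delta(f,\cdot)$ is concave. Thus $m\Delta(f,\hat g)/2\ge2\Gamma/3$, which proves the first claim.

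For the second, concavity gives $\log\cE\ge\phi\log(1+e^\lambda)-\log2$. If $Q_f^m\phi\ge3/4$, then
$$
Q_f^m\log\cE\ge\tfrac34\log(1+e^\lambda)-\log2\ge\lambda/3 .
$$
The last inequality holds at $\lambda=\log4$, and beyond that point the middle expression has derivative at least $3/5$.\qed

\subsection{A boosting lemma}

\begin{lemma}\label{boost}
Let $K$ be a closed, convex, symmetric subset of a Hilbert space. Let $\ell^*\in K$ with $\|\ell^*\|\ge4r>0$, and let $\lambda\ge\log4$ and $\kappa>0$. Define $u_s$ by \eqref{update} with $u_0=0$, and put $f_s=(\ell^*-u_{s-1})/2\in K$. Suppose that the adapted pairs $(\cE_s,\hat g_s)$ satisfy $1/2\le\cE_s\le e^\lambda$ and, conditionally on the past,
$$
E\big[\cE_s^{1/3}e^{-\kappa\Delta(f_s,\hat g_s)}\big]\le1,\qquad E\log\cE_s\ge\lambda/3\ \text{ whenever }\|f_s\|\ge r .
$$
Then, with probability at least $1-2e^{-t/41}$,
$$
\max_{1\le s\le t}\Delta(\ell^*,u_s)\ge\min\Big\{\frac{t\lambda}{9\kappa},\ \frac34\|\ell^*\|^2\Big\}.
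$$
\end{lemma}

\begin{proof}
Projection onto $K$ does not increase the distance to $\ell^*$. Hence $\|\ell^*-u_s\|\le2\|f_s-\hat g_s\|$, and so
$$
\Delta(\ell^*,u_s)-\Delta(\ell^*,u_{s-1})\ge4\Delta(f_s,\hat g_s).
$$
Each $\log\cE_s$ lies in $[-\lambda/2,\lambda]$. By the Azuma--Hoeffding inequality, $\sum_s\log\cE_s$ is at least the sum of its conditional means minus $t\lambda/6$, except with probability $e^{-2t/81}$. By Markov's inequality for the supermartingale $\prod_s\cE_s^{1/3}e^{-\kappa\Delta(f_s,\hat g_s)}$,
$$
\kappa\sum_s\Delta(f_s,\hat g_s)\ge\frac13\sum_s\log\cE_s-\frac{t\lambda}{36},
$$
except with probability $e^{-t\lambda/36}$. Both exceptional probabilities are at most $e^{-t/41}$.

Suppose that neither exception occurs. If $\|f_s\|\ge r$ for all $s\le t$, then $\sum_s\log\cE_s\ge t\lambda/6$, and so $\Delta(\ell^*,u_t)\ge t\lambda/(9\kappa)$. Otherwise $\|\ell^*-u_{s-1}\|<2r\le\|\ell^*\|/2$ for some $s\le t$. Then $s\ge2$ and $\Delta(\ell^*,u_{s-1})\ge\frac34\|\ell^*\|^2$.
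\end{proof}

\subsection{Proof of Theorem \ref{switch}}

The weights $u_s$ are independent of $I_4$ and belong to $K$. For $u\in K$ we have $|Yu(X)|\le1$ and $E\{Yu(X)\}=(\ell,u)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{mgf}
Ee^{\pm Yu(X)}\le\exp\{\pm(\ell,u)+\|u\|^2\}.
\end{equation}
Under $H_0$, Markov's inequality shows that each term of the maximum in $V_1$ exceeds $\log(t/\eps)$ with probability at most $\eps/t$. This proves (1).

For (2), suppose first that $(X_i,W_i^*)_{i\in I_3}$ has law exactly $Q_{\ell^*}^N$, where $\ell^*=c_0\ell\in K$. Note that $\|\ell^*\|\ge42c_0r\ge4r$. Given the past, the relabelled batch in round $s$ has law $Q_{f_s}^m$. By Lemma \ref{weak}, Lemma \ref{boost} applies with $\kappa=m/2$. Thus, with probability at least $1-2e^{-t/41}$, some $u=u_s$ satisfies
\begin{equation}\label{good}
5N\Delta(\ell^*,u)\ge\min\Big\{\frac{10}9t^2\lambda,\ \frac{15}{16}c_0^2n\|\ell\|^2\Big\}\ge2L+\log t .
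\end{equation}
Here we used $N\ge tm$, $t^2\lambda/2\ge\max(2L,\log t)$, and $240c_0^2>2$. By Lemma \ref{slope}, for the actual data the probability of \eqref{good} is smaller by at most $Cn^{-1/14}$.

Condition on everything except $I_4$, and take $u$ satisfying \eqref{good}. Since $c_0<0.1$,
$$
(\ell,u)=\frac{\Delta(\ell^*,u)+\|u\|^2}{2c_0}\ge5\Delta(\ell^*,u)+5\|u\|^2 .
$$
By \eqref{mgf} with the negative sign, the conditional probability of $S_n=0$ is at most
$$
\exp\{L+\log t+2N\|u\|^2-N(\ell,u)\}\le e^{-L}.
$$
This proves (2).\qed

\subsection{Proofs of Theorem \ref{price} and Corollary \ref{adapt}}

We first record a standard second-moment bound. Let $\lambda\ge\log4$, and let $f,f'$ be independent draws from a prior on $\{f\in K:\|f\|\ge r\}$. Then
\begin{equation}\label{second}
Ee^{m(f,f')}\le e^{\lambda/2}\quad\Longrightarrow\quad\text{no $(m,r,\lambda)$-test exists.}
\end{equation}
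Indeed, the mixture likelihood ratio has second moment $E\{1+(f,f')\}^m$ under $Q_0^m$. By Cauchy--Schwarz, the squared average power of a test of level $e^{-\lambda}$ is at most $e^{-\lambda/2}\le1/2<9/16$. Put $R_K=\sup_{f\in K}\|f\|$. A one-point prior gives, for star-shaped $K$,
\begin{equation}\label{two}
r_m(K,e^{-\lambda})\ge\min\{R_K,\sqrt{\lambda/(2m)}\}.
\end{equation}

The range of $\eps$ forces $n$ to be as large as we wish, by the choice of $C$ and $\eps_0$. Let
$$
V=n^{-1/2}\sum_iY_iw(X_i),\qquad\psi^*=I(|V|>z).
$$
Under $H_0$ the summands are bounded and centered, with variance at most one. If the variance is at most $\alpha z^2$, Chebyshev's inequality gives $E\psi^*\le\alpha$. Otherwise the Berry--Esseen theorem gives $E\psi^*\le\alpha+O(n^{-1/2})$. Put $\bar Q=(Q^n_{\tau w/\sqrt n}+Q^n_{-\tau w/\sqrt n})/2$. The same theorem gives
\begin{equation}\label{be}
Q_0^n\psi^*=\alpha+O(n^{-1/2}),\qquad\bar Q\psi^*=\pi_\tau+O(n^{-1/2}).
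\end{equation}
In particular, $\psi^*$ is $(\eps/2)$-efficient.

\emph{Lower bound in (2).} Expanding the logarithm, the log-likelihood ratios of the two components of $\bar Q$ against $Q_0^n$ are $\pm\tau V-\tau^2/2+\zeta_\pm$. The remainders are bounded and satisfy $Q_0^n\zeta_\pm^2=O(1/n)$. Also $Q_0^ne^{2\tau|V|}=O(1)$. Hence $d\bar Q/dQ_0^n$ is within $O(n^{-1/2})$ in $L^1(Q_0^n)$ of
$$
\Lambda=e^{-\tau^2/2}\cosh(\tau V).
$$
Let $\Lambda_0=e^{-\tau^2/2}\cosh(\tau z)$, so that $\psi^*=I(\Lambda>\Lambda_0)$. For any $\eps$-efficient test $\psi$, \eqref{be} gives
\begin{align*}
Q_0^n\big[|\psi-\psi^*|\,|\Lambda-\Lambda_0|\big]&=Q_0^n\big[(\psi^*-\psi)(\Lambda-\Lambda_0)\big]\\
&=\bar Q(\psi^*-\psi)+\Lambda_0Q_0^n(\psi-\psi^*)+O(n^{-1/2})\lesssim\eps .
\end{align*}
The event $\big||V|-z\big|\le\sqrt\eps$ has $Q_0^n$-probability $O(\sqrt\eps)$, again by Berry--Esseen. Outside it, $|\Lambda-\Lambda_0|\gtrsim\sqrt\eps$. Therefore $Q_0^n|\psi-\psi^*|\le C_1\sqrt\eps$ for a constant $C_1\ge1$.

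It follows that $\phi=\psi(1-\psi^*)$ has level $C_1\sqrt\eps$ under $Q_0^n$. If $f\in K$ and $K\perp w$, then under $Q_f$ the variable $Yw(X)$ has mean zero and variance one. Thus $Q_f^n\psi^*\le\alpha+O(n^{-1/2})\le0.15$. If $\psi$ has power $0.9$ on $H_1(\rho)$, then $Q_f^n\phi\ge3/4$ for all $f\in K$ with $\|f\|\ge\rho$. Hence $\rho\ge r_n(K,C_1\sqrt\eps)$.

\emph{Upper bounds.} Take $V_0=V$ in \eqref{hybrid}, with a switch of level $\eps/2$. The resulting test is $\max(\psi^*,S_n)$, which is $\eps$-efficient. Put
$$
L'=\log(2/\eps),\qquad t=\lceil160\sqrt{L'/\lambda}\rceil,\qquad m=\lfloor N/t\rfloor .
$$
For $\log4\le\lambda\le L'$, the error bound of Theorem \ref{switch}(2) is below $0.1$, and $\log(2t/\eps)\lesssim L$. Letting $r$ decrease to $r_m(K,e^{-\lambda})$ gives
\begin{equation}\label{up}
\rho_n(K,\eps)\lesssim r_m(K,e^{-\lambda})+\sqrt{L/n}.
\end{equation}
The choice $\lambda=\log4$ proves (1), since $r_m$ is nonincreasing in $m$.

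For (2) take $e^{-\lambda}=C_1\sqrt\eps$. Then $\lambda\asymp L$, so $t$ is bounded and $m\asymp n$. By \eqref{two}, either $r_m(K,e^{-\lambda})\gtrsim\sqrt{L/n}$ or $r_m(K,e^{-\lambda})\ge R_K$. In the first case \eqref{up} gives the claim. In the second it follows from the trivial bound $\rho_n(K,\eps)\le R_K$.

For Corollary \ref{adapt}, construct a switch of level $\eps/(2J)$ for each $K_j$, with $\lambda=\log4$, and take their maximum. Its level is at most $\eps/2$, and the argument for (1) applies with $L_J$ in place of $L$.\qed

\subsection{Proof of Theorem \ref{sharp}}

Divide $[0,1]$ into $d$ equal intervals. The variables $E(a(X)\mid U)$, $a\in\cL$, and $E(w(X)\mid U)$ span a finite-dimensional space. By Lyapunov's convexity theorem there are functions $h_1,\dots,h_d$ of $U$, orthogonal to this space, such that $h_j$ takes values $\pm1$ on the $j$th interval and vanishes elsewhere. They are orthogonal to $\cL$ and to $w$, and $\|h_j\|^2=1/d$.

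(1) Let $K^{(d)}=\{\sum_jx_jh_j:|x_j|\le1\}$. For $m\ge2$, consider the U-statistic of order two with kernel $WW'd\sum_jh_j(X)h_j(X')$. Under $Q_f^m$, $f\in K^{(d)}$, it has mean $\|f\|^2$ and variance at most $4\|f\|^2/m+2d/\{m(m-1)\}$. Chebyshev's inequality gives $r_m(K^{(d)})\lesssim d^{1/4}m^{-1/2}$, and this bound is trivial for $m=1$. The upper bound on $\rho_n$ follows from \eqref{law} and $\rho_n\le1$.

For the lower bound take $f=x\sum_j\omega_jh_j$, with $0<x\le1$ and independent uniform signs $\omega_j$. Then $\|f\|=x$ and $Ee^{n(f,f')}\le\exp\{n^2x^4/(2d)\}$. By \eqref{second},
$$
r_n(K^{(d)},e^{-\lambda})\ge\min\{1,(d\lambda)^{1/4}n^{-1/2}\}.
$$
Combine this with \eqref{two} and Theorem \ref{price}(2), where $\lambda\asymp L$.

(2) Use $2d$ intervals with $d=n^2$. Put $\delta=\sqrt{\lambda/n}$ and
$$
v=\sum_{j\le d}h_j,\qquad f_\omega=\delta v+\sum_{j>d}\omega_jh_j,\qquad K=\{xf_\omega:|x|\le1,\ \omega\in\{-1,1\}^d\}.
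$$
Then $1/2\le\|f_\omega\|^2\le1$, and $|(f,v)|\ge\delta\|f\|/2$ for every $f\in K$. Chebyshev's inequality for $\sum_iW_iv(X_i)$ gives $r_m(K)\lesssim1/(\delta\sqrt m)$.

For $f=f_\omega/2$ with uniform $\omega$, we have $\|f\|>1/3$ and
$$
Ee^{n(f,f')}\le\exp(\lambda/8+1/128)\le e^{\lambda/2}.
$$
The claim follows from \eqref{second}.\qed

\subsection{Proof of Theorem \ref{gauss}}

Project $\bY$ onto $\cS^\perp$. By sufficiency of the sample mean, auxiliary randomization produces $2t$ independent vectors $\bY^{(s)}\sim\mathcal N(\boldsymbol\ell,2t\sigma^2I)$, as in data fission \cite{leiner}. Let $\bY'\sim\mathcal N(\boldsymbol\ell,2\sigma^2I)$ be the average of the last $t$ of them. In round $s\le t$, apply the base test to $(\bY^{(s)}-u_{s-1})/2$. Given the past, this vector has law $\mathcal N(f_s,\sigma_0^2I)$, where $f_s=(\boldsymbol\ell-u_{s-1})/2$ and $\sigma_0^2=t\sigma^2/2$.

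We need an analogue of Lemma \ref{weak}, and we use the F\"ollmer drift \cite{lehec}. Rescale so that $\sigma_0=1$, and let $\cE=(1+e^\lambda\phi)/2$. By adding an independent Brownian bridge, represent the observation as the endpoint of $y_x=xf+B_x$, $0\le x\le1$, where $B$ is a standard Brownian motion. Define
$$
M(x,y)=E\,\cE(y+\sqrt{1-x}\,G),\qquad g_x=\nabla_y\log M(x,y_x),\qquad\hat g=\frac12\int_0^1g_x\,dx,
$$
with $G$ a standard normal vector.

When $f=0$, the process $M(x,y_x)$ is a bounded martingale, is at least $1/2$, and ends at $\cE(y_1)$. Thus $\int_0^1|g_x|^2dx<\infty$ almost surely. By equivalence of the path laws, the same finiteness and the same terminal value hold for every $f$. It\^o's formula gives
\begin{align*}
\tfrac12\log\cE={}&\tfrac12\log M(0,0)+\Big\{\tfrac12\int g_x^TdB_x-\tfrac18\int|g_x|^2dx\Big\}\\
&+\tfrac12\int\big(g_x^Tf-\tfrac14|g_x|^2\big)\,dx .
\end{align*}
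We have $M(0,0)\le1$, and the exponential of the term in braces has mean at most one. By concavity the last integral is at most $\Delta(f,\hat g)$. Hence $E[\cE^{1/2}e^{-\Delta(f,\hat g)/2}]\le1$. By Jensen's inequality, $E[\cE^{1/3}e^{-\Delta(f,\hat g)/3}]\le1$. The bound $E\log\cE\ge\lambda/3$ is proved as in Lemma \ref{weak}.

In the original scale, Lemma \ref{boost} therefore applies with $\ell^*=\boldsymbol\ell$ and $\kappa=1/(3\sigma_0^2)$. With probability at least $1-2e^{-t/41}$, some $u=u_s$ satisfies
$$
\Delta(\boldsymbol\ell,u)\ge\min\{t^2\lambda\sigma^2/6,\ 3|\boldsymbol\ell|^2/4\}\ge8\sigma^2(2L+\log t).
$$
Put $V(u)=(u^T\bY'-|u|^2/4)/(4\sigma^2)$, and let the switch fire when $\max_sV(u_s)>\log(t/\eps)$. For fixed $u$, a Gaussian calculation gives
$$
Ee^{V(u)}=1\ \text{ if }\boldsymbol\ell=0,\qquad Ee^{-V(u)}=\exp\{-\Delta(\boldsymbol\ell,u)/(8\sigma^2)\}\ \text{ in general}.
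$$
The weights are independent of $\bY'$. Markov's inequality now gives both error bounds.\qed

\end{document}
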